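# Decentering Coordinates: Private Demographic Exports for Constant-Depth ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Cousins proposed that owners of demographic data export a fairness adversary to model developers, and asked whether the export can be differentially private. For real-valued features, known lower bounds rule out privately publishing even a threshold proxy model. We show that an export can nonetheless describe every region cut out by a neural network, provided that its recipient holds unlabeled features from the same population. The owner never sees those features. We contribute: (1) a single pure differentially private message that yields the group composition of all decision regions of a given ReLU architecture, under any distribution on $\mathbb R^d$, with sample sizes polynomial in the network size at constant depth; (2) a resulting adversary under which Rawlsian training is nearly as good as with true group labels, when task labels are nearly realizable by a network and no group is too small; and (3) two limits: semialgebraic mechanisms need task data exponential in the depth, and some class of VC dimension at most two has no private export at all. The guarantees concern sample size; the procedures are not computationally efficient.

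## 1. Introduction

The people who hold demographic data are often not the people who train models. Dong and Cousins (2022) built a framework for fair learning around this division. An owner of auxiliary records supplies group-level mean statistics. A developer turns these into a *feasible set* of group labelings for a task dataset, and minimizes the worst group's risk against the worst feasible labeling. No individual record changes hands. However, aggregate statistics can permit reconstruction, and Dong and Cousins left open whether the constraints can be made differentially private.

For a short list of statistics chosen in advance, adding noise suffices. But the owner does not know the developer's task, and the adversary will exploit any region whose demographics the list leaves undetermined. A useful export should describe every region on which a downstream model could err. With real-valued features, this runs into a known barrier: no private summary can by itself answer even all threshold queries on the line (Bun et al., 2015).

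The export does not have to stand by itself, because every developer already has task features. We let the owner publish how a small labeled sample is *arranged*, with no coordinates. The developer finds any sample with that arrangement which resembles their own data. The difficulty is to define "arrangement" finely enough that this recovers the demographics of every network region, yet coarsely enough that an arrangement can be selected privately.

Theorem 4.3 achieves both. Consider networks of depth $D$ and width $w$ on $\mathbb R^d$, let $N$ bound their size, and put $\Lambda=(w(d+1)+1)^D$. An $\varepsilon$-differentially private message computed from

$$\tilde O\!\left(\frac{N^7\Lambda^3}{\varepsilon\alpha^3}\right)$$

records lets a developer with $\tilde O(N^3\Lambda^2/\alpha^2)$ unlabeled points estimate the mass of every group in every decision region to within $\alpha$. We assume no margin, density, bound on the weights, or finite precision.

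### 1.1. Related Work

**Fairness from Auxiliary Data** Kallus et al. (2022) bound disparities using unlinked datasets, and Diana et al. (2022) construct proxies for downstream fair learners. Jagielski et al. (2019) train fair models privately when the task is known. We retain the setting of Dong and Cousins (2022), in which one export serves tasks that the owner never sees.

**Private Release and Learning** Our mechanism follows the small-database method of Blum et al. (2013), with arrangements in place of databases. Their release of halfspace queries on continuous domains needs a margin relaxation. Private halfspace learners on finite grids (Nissim et al., 2025; Karni and Tsfadia, 2026) necessarily depend on the grid size. Yan (2026) handles halfspaces on $\mathbb R^d$, with an owner who answers prediction queries. None of these results covers networks with hidden layers on continuous domains.

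**Public Data** If the *owner* sees public features, every class of finite VC dimension can be privately learned (Beimel et al., 2013; Alon, Bassily, and Moran, 2019). Public records similarly permit query release (Bassily et al., 2020). These are the closest published results. Here only the recipient has the extra sample, as in the coding problem of Wyner and Ziv (1976). Theorem 4.6 shows that the difference matters.

**Real Geometry** Describing point sets without coordinates is the idea behind order types (Goodman and Pollack, 1983). Goaoc et al. (2018) and Goaoc and Padrol (2025) prove other rigidity properties for them. Our construction borrows the perturbation and component count of Basu and Vorobjov (2007), and the hierarchy of infinitesimals of Gabrielov and Vorobjov (2005). We combine these with a fixed-point argument and a discrete form of the classical Budan–Fourier sign count.

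## 2. Considerations Around Private Release

**Proxy Models** An owner might train a private demographic predictor and publish it. This already fails when group membership is a threshold function of one real feature. Alon, Livni, Malliaris, and Moran (2019) show that no $(0.1,O(1/(n^2\log n)))$-differentially private algorithm on $n$ records learns all such functions with error and failure probability $1/16$.

**Fixed Statistics** A fixed finite list of bounded statistics $u(x,z)$ also falls short. For any positive tolerance, the pigeonhole principle gives distinct $x,x'\in\mathbb R$ at which all the statistics agree within that tolerance, for every group. On a population split evenly between $x$ and $x'$, the constraints cannot tell which group lives where.

**Who Speaks First** A developer could send task features to the owner. This exposes a second dataset and requires the owner to remain available for every new task. A one-way export avoids both costs, and spends its privacy budget once regardless of how many developers use it.

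| No extra features | Developer holds features | Owner sees those features |
|---|---|---|
| Impossible for thresholds on $\mathbb R$ | Polynomial samples for constant-depth ReLU networks; impossible for some VC classes | Possible for every VC class |
| Bun et al.; Alon, Livni, et al. | This work | Beimel et al.; Bassily et al. |

*Table 1. Private release and learning under three kinds of access to unlabeled data.*

## 3. Approach

Section 3.1 defines the problem and lists the results we cite. Section 3.2 works through one dimension, and section 3.3 explains what must change for networks.

### 3.1. Preliminaries

Let $P$ be any distribution of features and groups on $\mathcal X\times[g]$, with $g\ge2$. The owner has a sample $S$ of $m_z$ independent draws from $P$. The developer has the features $\boldsymbol x_{\boldsymbol y}$ of $m_y$ further independent draws, whose groups $\boldsymbol z^*$ are hidden. We identify samples with their empirical distributions.

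A mechanism is $(\varepsilon,\delta)$-*differentially private* if replacing one record changes the probability $\rho$ of any output event to at most $e^\varepsilon\rho+\delta$. When $\delta=0$ we call it $\varepsilon$-private (Dwork et al., 2006).

An *export* for a class $U$ of regions consists of a mechanism, which maps $S$ to a message, and a decoder, which maps the message and $\boldsymbol x_{\boldsymbol y}$ to estimates $\hat u(A,j)$. It is $(\alpha,\beta)$-*accurate* if, for every $P$, with probability at least $1-\beta$,

$$\big|\hat u(A,j)-P(A\times\{j\})\big|\le\alpha\qquad\text{for all }A\in U,\ j\in[g].\tag{1}$$

**Layered Families** Write $\tilde x=(1,x)$ for $x\in\mathbb R^d$. A *layered family* of depth $D$ and width $w$ assigns to each parameter $\theta\in\mathbb R^p$ and each $x$ a *pattern* $\sigma_\theta(x)$ of $D$ layers of $w$ bits. Bit $r$ of layer $l$ is

$$\mathbf 1\big[\langle v_{l,r,\tau}(\theta),\tilde x\rangle>0\big],$$

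where $\tau$ lists the bits of the earlier layers and $v_{l,r,\tau}:\mathbb R^p\to\mathbb R^{d+1}$ is a polynomial map of degree at most $q$. The region $A_\theta$ is the set where a fixed Boolean function of the pattern equals one. We put

$$U=\{A_\theta:\theta\in\mathbb R^p\}\cup\{\mathbb R^d\},\qquad N=\max\{2,p,d,wD,\log_2q\},\qquad\Lambda=(w(d+1)+1)^D.$$

A ReLU network with $D-1$ hidden layers and a thresholded output is such a family. Once the earlier activation bits are fixed, each pre-activation is affine in $x$, with coefficients of degree at most $D$ in the weights. Skip connections and shared weights are allowed.

**Cited Tools** A *cell* of a list of polynomials is a connected component of a set obtained by prescribing each of their signs in $\{-,0,+\}$. All constants below are absolute.

- **(F1)** For a semialgebraic family of sets with VC dimension at most $V$, a sample of size $O((V+\log(1/\beta))/\eta^2)$ estimates all their probabilities within $\eta$, with probability at least $1-\beta$ (Li et al., 2001).
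- **(F2)** Any $s$ polynomials of degree at most $q$ on $\mathbb R^M$ have at most $(2sq)^{O(M)}$ cells (Pollack and Roy, 1993).
- **(F3)** Let $G(T,y)$ be a polynomial of degree at most $q$, with $y\in\mathbb R^n$. There are $(2q)^{O(n)}$ polynomials in $T$, of degree $(2q)^{O(n)}$, such that the truth of $\exists y:G(T,y)=0$ is constant on each of their cells (block elimination; Basu et al., 2006, section 14.1).

We also use standard facts from Basu et al. (2006): Tarski–Seidenberg elimination and transfer, semialgebraic choice, and fields of Puiseux series. By cylindrical decomposition, lying in the same connected component of a member of a semialgebraic family is a semialgebraic relation.

### 3.2. Example

Suppose the only feature is income, and the regions are thresholds. The owner can publish a list of $t$ group labels, read as the groups of $t$ representative people in increasing order of income. There are only $g^t$ lists, so a good one can be selected privately. The developer places the labels at the quantiles of their own data.

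This works because two sorted samples with similar distributions are matched almost perfectly by rank. All matched pairs that straddle a given threshold do so in the same direction. Their number therefore shows up as a difference between the two distributions, and must be small.

### 3.3. From Ranks to Networks

Pairs can cross a network's boundary in both directions, so their contributions can cancel. The boundary can also have exponentially many linear pieces, even with one hidden layer. Controlling each hyperplane separately would thus cost exponentially many samples.

We restore a common direction by constructing a potential. We partition all $t$-point samples into $\exp(t\cdot\mathrm{poly}(N,\log t))$ classes. For any two samples in one class, and any network, there is an integer-valued function that never increases from a point to its partner, and strictly decreases whenever their patterns differ. These functions take at most $\Lambda$ values, and their level sets have small VC dimension. Similar samples therefore have similar average potential, which leaves room for few differing pairs.

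## 4. Model

We construct the classes in section 4.1 and the potential in section 4.2. Section 4.3 gives the export, section 4.4 applies it to Rawlsian training, and section 4.5 proves the two limits.

### 4.1. Defining the Messages

We need to carry a parameter $\theta_0$ from one sample to another, then carry the result again, while preserving the relations among successive parameters. Choosing them one at a time would involve many alternating quantifiers, and eliminating those gives only a doubly exponential bound on the number of classes. The next lemma chooses them all at once, as a fixed point.

**Lemma 4.1 (Shifting Parameters).** Let $P_1,\dots,P_s$ be polynomials of degree at most $q$ on $\mathbb R^M\times(\mathbb R^p)^K$. There is a partition of $\mathbb R^M$ into at most $(2sqpK)^{O(MpK)}$ semialgebraic classes with the following property. If $T,T'$ belong to one class, then for every $\theta_0\in\mathbb R^p$ there are $\theta_1,\dots,\theta_K\in\mathbb R^p$ with

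$$\operatorname{sgn}P_i(T,\theta_0,\dots,\theta_{K-1})=\operatorname{sgn}P_i(T',\theta_1,\dots,\theta_K)\qquad\text{for all }i.\tag{2}$$

*Proof.* **Step 1: bounded parameters.** In each block substitute $\theta=y/(1-\|y\|^2)$, a bijection from the open unit ball to $\mathbb R^p$. Multiply each $P_i$ by $(1-\|y\|^2)^q$ for every block, and append the $K$ polynomials $1-\|y\|^2$. It suffices to prove (2) for the new list when $\|y_0\|<1$. The appended polynomials then force $y_1,\dots,y_K$ into the open ball, one after another.

The new list has $s+K$ members of degree at most $2qK$. This does not affect the form of the bound, so we keep the names $P_i,s,q$. Put $n=pK$, and let $\mathcal B_\rho\subset\mathbb R^n$ be the product of $K$ closed balls of radius $\rho$ about the origin.

**Step 2: perturbing and counting.** For distinct thresholds $\zeta_{r,i}\in(0,1)$, with $r\in[s+2]$ and $i\in[s]$, let

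$$\mathcal F=\{P_i\pm\zeta_{r,i}\}.$$

Call $T$ *regular* if, at every $y\in\mathcal B_2$, the $y$-gradients of the members of $\mathcal F$ vanishing at $(T,y)$ are linearly independent. Since $\mathcal B_2$ is compact, the regular set is open.

A point $T$ is irregular exactly when some subfamily of at most $n+1$ members vanishes at some $y\in\mathcal B_2$, along with the Gram determinant of its gradients. For each subfamily, sums of squares and $K$ slack variables express this as one equation of degree $O(nq)$ in at most $2n$ quantified variables. Apply (F3) to each of the $(2s)^{O(n)}$ subfamilies, and (F2) to all the resulting polynomials. The regular set is a union of their cells, so it has at most

$$C=(2sqn)^{O(Mn)}$$

connected components, whatever the thresholds.

**Step 3: the classes.** Adjoin the $\zeta_{r,i}$ to $\mathbb R$ as successive positive infinitesimals, in lexicographic order of $(r,i)$. This gives an iterated field $\mathsf R$ of algebraic Puiseux series. Say that a first-order statement about the thresholds holds *generically* if it holds in $\mathsf R$. Equivalently, it holds over $\mathbb R$ when the thresholds are chosen in that order, each sufficiently small given its predecessors.

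Define $T\equiv T'$ to mean that, generically, $T$ and $T'$ lie in one component of the regular set. By the second description, this relation is semialgebraic. It is symmetric and transitive.

For reflexivity, fix $T$. Members of $\mathcal F$ that vanish together have distinct indices $i$. Sard's theorem, applied to each map $y\mapsto(P_i(T,y))_{i\in I}$, shows that the thresholds making $T$ irregular form a null set. This set is semialgebraic, so it lies in the zero set of a nonzero real polynomial, and is avoided generically.

Among any $C+1$ regular points, two share a component. By transfer this also holds generically. Hence $\equiv$ is an equivalence relation with at most $C$ classes.

**Step 4: transport and a fixed point.** Fix real thresholds, and suppose $T,T'$ share a component. Join them by a smooth path $T(\lambda)$, $0\le\lambda\le1$, of regular points. Near each point of $[0,1]\times\mathcal B_2$, regularity gives a smooth solution $\xi(\lambda,y)$ of

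$$\partial_\lambda F(T(\lambda),y)+\langle\nabla_yF(T(\lambda),y),\xi\rangle=0\tag{3}$$

for all $F\in\mathcal F$ vanishing at that point. Shrink the neighborhood so that no other member of $\mathcal F$ vanishes in it. A partition of unity then gives one smooth field $\xi$ satisfying (3) wherever $F$ vanishes in $[0,1]\times\mathcal B_2$.

The field $(1,\xi)$ is tangent to each of these smooth zero sets. Its trajectories therefore preserve the sign of every $F\in\mathcal F$ while they remain in the interior of $\mathcal B_2$. A trajectory starting in $\mathcal B_1$ does remain there, because the appended polynomials keep the squared norm of each block below $1+\zeta_*$, where $\zeta_*=\max_i\zeta_{s+2,i}$. We obtain a continuous map $\phi:\mathcal B_1\to\mathcal B_2$ with

$$\operatorname{sgn}F(T,y)=\operatorname{sgn}F(T',\phi(y))\qquad\text{for all }F\in\mathcal F.$$

Fix $y_0$ with $\|y_0\|<1$, and let $\Pi$ project each block onto the closed unit ball. By Brouwer's theorem, the self-map

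$$(y_1,\dots,y_K)\longmapsto\Pi\,\phi(y_0,y_1,\dots,y_{K-1})$$

of $\mathcal B_1$ has a fixed point. Thus there are $(y_1,\dots,y_K)\in\mathcal B_1$ and $(y'_1,\dots,y'_K)\in\mathcal B_2$ such that

$$\|y_j-y'_j\|\le\zeta_*,\qquad\operatorname{sgn}F(T,y_0,\dots,y_{K-1})=\operatorname{sgn}F(T',y'_1,\dots,y'_K)\tag{4}$$

for all $j\in[K]$ and $F\in\mathcal F$.

**Step 5: removing the perturbation.** Let $T\equiv T'$ and fix a real $y_0$ with $\|y_0\|<1$. The implication proved in step 4 is first-order, so (4) has a solution over $\mathsf R$. Write $e_i=P_i(T,y_0,\dots,y_{K-1})$ and $e_i'=P_i(T',y'_1,\dots,y'_K)$.

For each $i$, at most one $r\in[s+1]$ satisfies $\zeta_{r+1,i}<|e_i|<\zeta_{r,i}$. Choose an $r$ that satisfies this for no $i$. By (4), for each $i$ the values $e_i,e_i'$ are either both at least $\zeta_{r,i}$, both at most $-\zeta_{r,i}$, or both of absolute value at most $\zeta_{r+1,i}$.

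Now send all thresholds with first index greater than $r$ to zero, smallest first. On bounded Puiseux series, this limit is a ring homomorphism that preserves weak inequalities and fixes the reals and the remaining thresholds. It identifies $y_j$ with $y'_j$, and the limits of $e_i$ and $e_i'$ have equal signs. So (2) has a solution in a real closed extension of $\mathbb R$. By transfer, it has one in $\mathbb R$. □

### 4.2. A Potential for Network Patterns

Fix a layered family, and let $\boldsymbol\theta=(\theta_0,\dots,\theta_{d+1})$. For a polynomial map $u(\theta_0,\dots,\theta_k)$, write $u^\to=u(\theta_1,\dots,\theta_{k+1})$. Let $\mathcal V_0$ consist of the maps $v_{l,r,\tau}(\theta_0)$. For $0\le k\le d$, let

$$\mathcal V_{k+1}=\big\{\pm(u_c^\to\,u-u_c\,u^\to):u\in\mathcal V_k,\ c\in[d+1]\big\}.$$

The number of these maps and their degrees are both $2^{O(N\log N)}$.

Given a value of $\boldsymbol\theta$ and a map $v\in\mathcal V_0$, define a chain of maps $u^{(k)}\in\mathcal V_k$, starting from $u^{(0)}=v$. If $u=u^{(k)}$, let $c$ be the first nonzero coordinate of $u(\boldsymbol\theta)$ and put

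$$u^{(k+1)}=\operatorname{sgn}\big(u_c(\boldsymbol\theta)\big)\cdot(u_c^\to\,u-u_c\,u^\to).$$

If $u(\boldsymbol\theta)=0$, use $c=1$ and the plus sign. Define

$$b_k(x)=\mathbf 1\big[\langle u^{(k)}(\boldsymbol\theta),\tilde x\rangle>0\big],\qquad\psi_v(x)=\sum_{k=0}^{d}|b_k(x)-b_{k+1}(x)|.$$

Finally, let $B=w(d+1)+1$, let $\tau_l(x)$ be the first $l-1$ layers of $\sigma_{\theta_0}(x)$, and set

$$\Psi_{\boldsymbol\theta}(x)=\sum_{l=1}^DB^{D-l}\sum_{r=1}^w\psi_{v_{l,r,\tau_l(x)}}(x).\tag{5}$$

Each inner sum lies in $\{0,\dots,B-1\}$. So $\Psi_{\boldsymbol\theta}(x)$ is a $D$-digit number in base $B$, and is less than $\Lambda$.

The *test sets* are the sets $\{x:\Psi_{\boldsymbol\theta}(x)\ge h\}$, over all $\boldsymbol\theta$ and integers $1\le h<\Lambda$. Let $\Delta(\mu,\mu')$ be the supremum of $|\mu(E)-\mu'(E)|$ over test sets $E$.

**Lemma 4.2 (Rigidity).** For every $t$, the space $(\mathbb R^d)^t$ has a partition into at most $\exp\!\big(O(tN^3(N\log N+\log t))\big)$ semialgebraic classes with the following property. If $T=(a_1,\dots,a_t)$ and $T'=(a_1',\dots,a_t')$ belong to one class, then for every $\theta_0$,

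$$\frac1t\,\#\big\{i:\sigma_{\theta_0}(a_i)\ne\sigma_{\theta_0}(a_i')\big\}\le\Lambda\,\Delta(T,T').\tag{6}$$

*Proof.* Apply lemma 4.1, with $M=td$ and $K=d+1$, to all the polynomials $u_c$ and $\langle u,\tilde a_i\rangle$ with $u\in\mathcal V_0\cup\dots\cup\mathcal V_d$. This gives the stated number of classes. Given $T,T'$ in one class and any $\theta_0$, it supplies $\boldsymbol\theta$ at which

$$\operatorname{sgn}u_c=\operatorname{sgn}u_c^\to,\qquad\operatorname{sgn}\langle u,\tilde a_i\rangle=\operatorname{sgn}\langle u^\to,\tilde a_i'\rangle\tag{7}$$

for all these $u$, all $c$, and all $i$. From here on, all maps are evaluated at $\boldsymbol\theta$.

Consider the chain of some $v\in\mathcal V_0$. If $u=u^{(k)}\ne0$, the first part of (7) gives

$$u^{(k+1)}=|u_c^\to|\,u-|u_c|\,u^\to,\tag{8}$$

with both coefficients positive. This vector vanishes in coordinate $c$, and in every coordinate where $u$ vanishes. If $u=0$, then $u^{(k+1)}=0$. Hence $u^{(d+1)}=0$.

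Fix $i$, and write $b_k=b_k(a_i)$ and $b_k'=b_k(a_i')$. Suppose $b_k\ne b_k'$. Then $u=u^{(k)}\ne0$. By the second part of (7), exactly one of $\langle u,\tilde a_i'\rangle$ and $\langle u^\to,\tilde a_i'\rangle$ is positive, so (8) gives $b'_{k+1}=b'_k$. Consequently, whether or not $b_k=b_k'$,

$$|b_k-b_k'|=|b_k-b'_{k+1}|-|b_k'-b'_{k+1}|.$$

The triangle inequality yields

$$|b_k-b_k'|-|b_{k+1}-b'_{k+1}|\le|b_k-b_{k+1}|-|b_k'-b'_{k+1}|.$$

Summing over $k=0,\dots,d$, and using $b_{d+1}=b'_{d+1}=0$, we get

$$|b_0-b_0'|\le\psi_v(a_i)-\psi_v(a_i').\tag{9}$$

If $a_i$ and $a_i'$ have the same pattern, (5) uses the same maps $v$ for both, and (9) shows that no digit increases. Otherwise, let $l$ be the first layer where their patterns differ. The first $l$ digits still use the same maps. None of them increases, and digit $l$ strictly decreases. In both cases,

$$\mathbf 1\big[\sigma_{\theta_0}(a_i)\ne\sigma_{\theta_0}(a_i')\big]\le\Psi_{\boldsymbol\theta}(a_i)-\Psi_{\boldsymbol\theta}(a_i').$$

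Average over $i$. Since $\Psi_{\boldsymbol\theta}$ is a sum of fewer than $\Lambda$ indicators of test sets, (6) follows. □

### 4.3. Exporting Privately

Let $\mathcal A$ consist of the sets $E\times[g]$, for test sets $E$, and the sets $A\times\{j\}$, for $A\in U$ and $j\in[g]$. Write $\|Q-Q'\|_{\mathcal A}$ for the supremum of the differences in probability over these sets.

The VC dimension of $\mathcal A$ is at most some $V=O(N^3\log N)$, by the sign-counting argument of Goldberg and Jerrum (1995). On $k$ labeled points, a trace is determined by one of at most $\Lambda+2k+2$ discrete choices, together with the signs of $k\,2^{O(N\log N)}$ polynomials of degree $2^{O(N\log N)}$ in the $O(N^2)$ coordinates of $\boldsymbol\theta$. By (F2), shattering requires $k=O(N^2(N\log N+\log k))$.

---

**Algorithm 1** Private Demographic Export

**setup:** $\eta\leftarrow\alpha/(11\Lambda)$; $t\leftarrow\lceil c_0V/\eta^2\rceil$ for a large absolute constant $c_0$; fix the classes of lemma 4.2

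**procedure** EXPORT($S,\varepsilon$) ▷ run by the owner

1. For each class $\mathcal C$ and $z\in[g]^t$, set $\operatorname{err}(\mathcal C,z)\leftarrow\min_{T\in\mathcal C}\|S-(T,z)\|_{\mathcal A}$.
2. **return** $(\mathcal C,z)$ with probability proportional to $\exp\!\big(-\varepsilon m_z\operatorname{err}(\mathcal C,z)/2\big)$.

**procedure** DECODE($\mathcal C,z,\boldsymbol x_{\boldsymbol y}$) ▷ run by any developer

3. Choose $T'=(a'_1,\dots,a'_t)\in\mathcal C$ minimizing $\Delta(T',\boldsymbol x_{\boldsymbol y})$.
4. **return** $\hat u(A,j)=\frac1t\#\{i:a_i'\in A,\ z_i=j\}$ for all $A\in U$ and $j\in[g]$.

---

Both minima are attained, because their objectives take finitely many values. Both objectives are semialgebraic, and we make the choice in line 3 semialgebraically, so everything is measurable.

**Theorem 4.3 (Private Export for Networks).** Take any layered family, any $g\ge2$, and any $\alpha,\beta,\varepsilon\in(0,1)$. The message of algorithm 1 is $\varepsilon$-private. There is an absolute constant $c$ such that the export is $(\alpha,\beta)$-accurate whenever

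$$m_z\ge c\,\frac{N^7\Lambda^3\log^2(N/\alpha)\log(g/\beta)}{\varepsilon\alpha^3},\qquad m_y\ge c\,\frac{\Lambda^2\big(N^3\log N+\log(1/\beta)\big)}{\alpha^2}.$$

In particular, at constant depth both sample sizes are polynomial in $N$, $1/\alpha$, $1/\varepsilon$, and $\log(g/\beta)$.

*Proof.* The set of messages is finite and does not depend on $S$. Replacing one record changes each score by at most $1/m_z$. Line 2 is therefore the exponential mechanism of McSherry and Talwar (2007), and is $\varepsilon$-private.

Let $b$ be the natural logarithm of the number of messages. Since $\log t=O(N\log N+\log(1/\alpha))$, lemma 4.2 gives

$$b=O\big(tN^4\log(N/\alpha)+t\log g\big).$$

By (F1) applied to the empirical distribution $S$, some labeled $t$-point sample is within $\eta$ of $S$. So some message has score at most $\eta$. The probability of returning a score above $2\eta$ is thus at most $\exp(b-\varepsilon m_z\eta/2)$, which is at most $\beta/3$ for the stated $m_z$.

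By (F1) again, each of the inequalities

$$\|S-P\|_{\mathcal A}\le\eta,\qquad\|(\boldsymbol x_{\boldsymbol y},\boldsymbol z^*)-P\|_{\mathcal A}\le\eta\tag{10}$$

fails with probability at most $\beta/3$. Assume none of these three failures occurs.

Let $T$ attain the score of the published message $(\mathcal C,z)$. Then $\|(T,z)-P\|_{\mathcal A}\le3\eta$, and so $\Delta(T,\boldsymbol x_{\boldsymbol y})\le4\eta$. The decoder's choice $T'$ is at least as close to $\boldsymbol x_{\boldsymbol y}$, so $\Delta(T,T')\le8\eta$.

Both tuples belong to $\mathcal C$. By lemma 4.2, every $A\in U$ separates at most an $8\Lambda\eta$ fraction of the pairs $(a_i,a_i')$. Both members of a pair carry the label $z_i$. Therefore, for all $A$ and $j$,

$$\big|\hat u(A,j)-P(A\times\{j\})\big|\le8\Lambda\eta+3\eta\le\alpha.\qquad\square$$

The owner needs to know the architecture, but nothing about the weights, the task labels, or the task features.

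### 4.4. Fair Learning Given the Export

Following Dong and Cousins (2022), let $\boldsymbol z$ range over fractional group labelings of the task sample. Define

$$\bar u_{A,j}(\boldsymbol z)=\frac1{m_y}\sum_i\boldsymbol z_{i,j}\mathbf 1[x_i\in A],\qquad\boldsymbol Z=\big\{\boldsymbol z:|\bar u_{A,j}(\boldsymbol z)-\hat u(A,j)|\le2\alpha\text{ for all }A\in U,\ j\in[g]\big\}.$$

Only finitely many distinct constraints occur, so $\boldsymbol Z$ is a polytope. For a model $h$ and a loss $\ell$, put

$$R_j(h,\boldsymbol z)=\frac{\sum_i\boldsymbol z_{i,j}\,\ell(h(x_i),y_i)}{\sum_i\boldsymbol z_{i,j}},\qquad\mathrm M(h,\boldsymbol z)=\max_jR_j(h,\boldsymbol z).$$

Their learner minimizes $\max_{\boldsymbol z\in\boldsymbol Z}\mathrm M(h,\boldsymbol z)$ over a model class $\mathcal H$.

**Corollary 4.4 (Rawlsian Training).** At the sample sizes of theorem 4.3, the following hold with probability at least $1-\beta$, simultaneously for all task labels.

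1. The true labeling $\boldsymbol z^*$ belongs to $\boldsymbol Z$. Every $\boldsymbol z\in\boldsymbol Z$ agrees with it within $4\alpha$ on every statistic $\bar u_{A,j}$.
2. Suppose $\ell$ is the zero–one loss and every group makes up at least a fraction $\pi>4\alpha$ of the task sample. Suppose some function $f$ agrees with all but a fraction $\nu$ of the task labels, and that $\{x:h(x)\ne f(x)\}\in U$ for all $h\in\mathcal H$. Then the learner's minimizer $\tilde h$ satisfies
$$\mathrm M(\tilde h,\boldsymbol z^*)\le\min_{h\in\mathcal H}\mathrm M(h,\boldsymbol z^*)+\frac{8\alpha+\nu}{\pi}.$$

*Proof.* Part 1 follows from (1) and (10), which hold together on the event used in theorem 4.3.

For part 2, fix $h$, $j$, and $\boldsymbol z\in\boldsymbol Z$. Let $L,W$ be the numerator and denominator of $R_j(h,\boldsymbol z)$, each divided by $m_y$. Define $L^*,W^*$ likewise for $\boldsymbol z^*$. Part 1, applied to $\mathbb R^d$ and to $\{h\ne f\}$, gives $|W-W^*|\le4\alpha$ and $|L-L^*|\le4\alpha+\nu$. In particular $W>0$, and

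$$\left|\frac LW-\frac{L^*}{W^*}\right|=\frac{\big|L-L^*-\frac LW(W-W^*)\big|}{W^*}\le\frac{8\alpha+\nu}{\pi}.$$

Since $\boldsymbol z^*\in\boldsymbol Z$, the learner's objective lies between $\mathrm M(h,\boldsymbol z^*)$ and $\mathrm M(h,\boldsymbol z^*)+(8\alpha+\nu)/\pi$ for every $h$. The claim follows. □

If $f$ and the members of $\mathcal H$ are networks of one architecture, the owner meets the condition on $U$ by exporting for two copies run side by side. This doubles the width and parameter count, and leaves the depth unchanged. Neither party needs to know $f$.

### 4.5. Limits of Private Export

**Dependence on Depth** Call a mechanism *semialgebraic* if it has finitely many messages and, for fixed group labels, each message's probability is a semialgebraic function of the features. Algorithm 1 is semialgebraic, since its probabilities are constant on each of finitely many semialgebraic sets. For such mechanisms, exponential dependence on depth is necessary. The proof uses the sawtooth construction of Telgarsky (2016).

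**Proposition 4.5 (The Cost of Depth).** Let $w,D\ge2$ and $g=2$. Consider thresholded ReLU networks on $\mathbb R$ with $D-1$ fully connected hidden layers of width $w$. Any $(\alpha,1/4)$-accurate export with $\alpha<1/4$ and a semialgebraic mechanism has $m_y\ge w^{D-1}/2$, whatever $m_z$ is.

*Proof.* Put $W=w^{D-1}$. One hidden layer computes the piecewise linear map of $[0,1]$ that interpolates $i/w\mapsto i\bmod2$. Composing $D-1$ copies gives $i/W\mapsto i\bmod2$. So for each real $c$, some region $A_c$ contains $c+i$, for integers $0\le i\le W$, exactly when $i$ is even.

Let $P_c$ be uniform on $c,\dots,c+W-1$, with group 1 at the even offsets and group 2 at the odd ones. The set $A_c\times\{1\}$ has mass at least $1/2$ under $P_c$ and mass zero under $P_{c+1}$. The decoder's inputs in these two cases must therefore differ by at least $1/2$ in total variation.

Under $P_c$, each message's probability is a bounded semialgebraic function of $c$, so it converges as $c\to\infty$. The distance between the two message distributions thus tends to zero. The task samples differ in total variation by at most $m_y/W$. Hence $m_y/W\ge1/2$. □

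**Dependence on Geometry** One might expect theorem 4.3 to follow from the VC dimension alone, as its analogue does when the owner sees public features. It does not. The next proof adapts the Ramsey argument of Alon, Livni, Malliaris, and Moran (2019). Its first step is a crude max-information bound (compare Rogers et al., 2016), and its second uses random Cayley graphs (Alon and Roichman, 1994).

**Theorem 4.6 (A Class with No Private Export).** There is a class $U$ of VC dimension at most two, on a countable domain, with the following property. For $g=2$, every $m_z$, every finite $\varepsilon$, and $\delta\le1/(8m_z)$, no $(\varepsilon,\delta)$-differentially private export is $(\alpha,1/4)$-accurate with $\alpha<1/4$. This holds even if the decoder knows the feature distribution exactly.

*Proof.* Write $n=m_z$.

**Step 1: a consequence of privacy.** On a countable domain, the message distributions have densities $p_S$ with respect to one probability measure. Let $\Phi(S)$ be the indicator of $\{(\omega,y):0<y<p_S(\omega)\}$. This is a unit vector in $L^2$ of that measure times Lebesgue measure. Put $H=(2e^\varepsilon)^n$. We claim that if the message distributions under $P$ and $\bar P$ differ by at least $1/2$ in total variation, then

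$$\big\|\mathbb E_{P^n}\Phi-\mathbb E_{\bar P^n}\Phi\big\|_2^2\ge\gamma:=\frac1{8H}.\tag{11}$$

Let $p_i$ be the message density under $P$ given the first $i$ records. Privacy gives $p_i(E)\le e^\varepsilon p_{i-1}(E)+\delta$ for every event $E$. Taking $E=\{p_i>2e^\varepsilon p_{i-1}\}$ yields $p_i(E)\le2\delta$. By a union bound, the published message satisfies $p_S>Hp_0$ with probability at most $2n\delta$. So $\mathbb E_{P^n}\Phi$ has integral at most $2n\delta$ over $\{y>Hp_0(\omega)\}$. The same holds for $\bar P$ and its density $\bar p_0$.

The set $\{0<y\le H\max(p_0,\bar p_0)\}$ has measure at most $2H$. Cauchy–Schwarz on this set gives

$$1\le\|p_0-\bar p_0\|_1\le\big\|\mathbb E_{P^n}\Phi-\mathbb E_{\bar P^n}\Phi\big\|_1\le\sqrt{2H}\,\big\|\mathbb E_{P^n}\Phi-\mathbb E_{\bar P^n}\Phi\big\|_2+4n\delta,$$

which proves (11).

**Step 2: the class.** For each $L\ge2$, choose $k$ with $2^k\ge2L$, and lists $E_1,\dots,E_{L-1}$ of vectors in $\mathbb F_2^k$, such that:

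- (a) every nontrivial character has average at most $1/L$ in absolute value on each list;
- (b) for every interval of indices, different choices of one entry from each list have different sums.

Independent uniform lists of length $2L^2k$ work for large $k$. By Hoeffding's inequality and union bounds, they fail with probability at most $2L(2/e)^k+L^2(2L^2k)^{2L}2^{-k}$.

A *path* is a subset $\{(s,v_s):s\in[L]\}$ of $[L]\times\mathbb F_2^k$ with $v_{s+1}-v_s\in E_s$ for all $s<L$. Let $U$ consist of all paths, on the disjoint union of these domains over $L$. Three shattered points would lie on one path. By (b), every path through the outer two contains the middle one. So the VC dimension is at most two.

**Step 3: two random paths.** Suppose an accurate private export exists. Choose $\xi>0$ and an integer $h$ with

$$4\sqrt{(n+1)\xi}+12n^2/h<\gamma/2.\tag{12}$$

Let $L$ be large, with $4/L^2\le\xi$. Draw independent paths $V^1,V^2$ with uniform starting points and uniform steps. They are disjoint with probability at least $1-L2^{-k}\ge1/2$.

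For $\mathbf t\in[L]^n$ and uniform $\mathbf c\in\{1,2\}^n$, let $S$ have the records $((t_i,V^{c_i}_{t_i}),c_i)$. Let $\bar S$ be $S$ with the two group labels exchanged. Set

$$G_{\mathbf t}=\mathbb E_{\mathbf c}\big[\Phi(S)-\Phi(\bar S)\big].$$

Then $\|G_{\mathbf t}\|\le2$. Exchanging the paths negates $G_{\mathbf t}$, so its mean is zero.

Let $G_{\mathbf t}(s)$ be its conditional expectation given the first $s$ positions of both paths, and put $e_{\mathbf t}(s)=\mathbb E\|G_{\mathbf t}(s)\|^2$. By (a) and Parseval's identity, one step of the pair of paths contracts mean-zero functions by a factor of $1/L$ in $L^2$. The Markov property therefore gives

$$e_{\mathbf t}(s)\le4/L^2\le\xi\qquad\text{if }s<\min_it_i.\tag{13}$$

**Step 4: a homogeneous set.** Color each $(n+1)$-element subset $J\subset[L]$ by the numbers $\lfloor e_{\mathbf t}(s)/\xi\rfloor$ for $(\mathbf t,s)\in J^{n+1}$, indexed by ranks within $J$. The number of colors does not depend on $L$. For large $L$, Ramsey's theorem gives a homogeneous set of size $h+n$. Let $I=\{s_1<\dots<s_h\}$ be its smallest $h$ elements. Padding with the remaining elements shows that, for $\mathbf t\in I^n$ and $s<s'$ in $I$,

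$$e_{\mathbf t}(s')-e_{\mathbf t}(s)\le\xi\qquad\text{if no }t_i\text{ lies in }[s,s'].\tag{14}$$

Decompose $G_{\mathbf t}$ into $h$ martingale increments. The first is $G_{\mathbf t}(s_1)$, and increment $a\ge2$ is $G_{\mathbf t}(s_a)-G_{\mathbf t}(s_{a-1})$. Call $a$ *active* for $\mathbf t$ if $s_a$, or $s_{a-1}$ when $a\ge2$, is an entry of $\mathbf t$. The inactive indices form at most $n+1$ intervals. By (13) and (14), their increments have total expected squared norm at most $(n+1)\xi$.

Increments with different indices are orthogonal, even for different tuples. So if $\mathbf t$ and $\mathbf t'$ share no active index, Cauchy–Schwarz gives $\mathbb E\langle G_{\mathbf t},G_{\mathbf t'}\rangle\le4\sqrt{(n+1)\xi}$. Independent uniform tuples from $I^n$ share an active index with probability at most $3n^2/h$. By (12),

$$\mathbb E_{V^1,V^2}\big\|\mathbb E_{\mathbf t\in I^n}G_{\mathbf t}\big\|^2<\gamma/2.\tag{15}$$

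Now fix disjoint paths. Let $P$ choose $s\in I$ and $c\in\{1,2\}$ uniformly and return $((s,V_s^c),c)$. Let $\bar P$ exchange the group labels. The two have the same feature distribution, but give $V^1\times\{1\}$ masses $1/2$ and $0$. Accuracy forces their message distributions to differ by at least $1/2$. By (11), $\|\mathbb E_{\mathbf t\in I^n}G_{\mathbf t}\|^2\ge\gamma$. The paths are disjoint with probability at least $1/2$, so this contradicts (15). □

## 5. Discussion

For constant-depth ReLU networks, the privacy question of Dong and Cousins has a positive answer with polynomially many samples. One message supplies a valid adversary for every task on the population. When task labels are nearly realizable and no group is too small, training against that adversary nearly matches training with the true groups. This holds on continuous domains where a private proxy model cannot be published at all.

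The result has several limits. The procedures search over exponentially many classes, and the exponents in the sample bounds are large. The two datasets must come from the same feature distribution. Differential privacy protects the people in the owner's records, but it does not prevent a developer from fitting a proxy to the decoded sample, so decisions about who receives an export remain matters of governance.

Two questions stand out. The first is whether the owner's computation can be made efficient. The second is whether a mechanism that is not semialgebraic, for instance one that hashes digits of the data, can avoid proposition 4.5 and achieve polynomial sample sizes at arbitrary depth.

## References

Noga Alon, Raef Bassily, and Shay Moran. Limits of private learning with access to public data. In *NeurIPS*, 2019.

Noga Alon, Roi Livni, Maryanthe Malliaris, and Shay Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

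Noga Alon and Yuval Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5(2), 1994.

Raef Bassily, Albert Cheu, Shay Moran, Aleksandar Nikolov, Jonathan Ullman, and Zhiwei Steven Wu. Private query release assisted by public data. In *ICML*, 2020.

Saugata Basu, Richard Pollack, and Marie-Françoise Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

Saugata Basu and Nicolai Vorobjov. On the number of homotopy types of fibres of a definable map. *Journal of the London Mathematical Society*, 76(3), 2007.

Amos Beimel, Kobbi Nissim, and Uri Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. In *APPROX-RANDOM*, 2013.

Avrim Blum, Katrina Ligett, and Aaron Roth. A learning theory approach to noninteractive database privacy. *Journal of the ACM*, 60(2), 2013.

Mark Bun, Kobbi Nissim, Uri Stemmer, and Salil Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

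Emily Diana, Wesley Gill, Michael Kearns, Krishnaram Kenthapadi, Aaron Roth, and Saeed Sharifi-Malvajerdi. Multiaccurate proxies for downstream fairness. In *FAccT*, 2022.

Evan Dong and Cyrus Cousins. Decentering imputation: Fair learning at the margins of demographics. 2022.

Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Andrei Gabrielov and Nicolai Vorobjov. Betti numbers of semialgebraic sets defined by quantifier-free formulae. *Discrete & Computational Geometry*, 33(3), 2005.

Xavier Goaoc, Alfredo Hubard, Rémi de Joannis de Verclos, Jean-Sébastien Sereni, and Jan Volec. Limits of order types. *arXiv:1811.02236*, 2018.

Xavier Goaoc and Arnau Padrol. An asymptotic rigidity property from the realizability of chirotope extensions. *arXiv:2505.14189*, 2025.

Paul Goldberg and Mark Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

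Jacob Goodman and Richard Pollack. Multidimensional sorting. *SIAM Journal on Computing*, 12(3), 1983.

Matthew Jagielski, Michael Kearns, Jieming Mao, Alina Oprea, Aaron Roth, Saeed Sharifi-Malvajerdi, and Jonathan Ullman. Differentially private fair learning. In *ICML*, 2019.

Nathan Kallus, Xiaojie Mao, and Angela Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*, 68(3), 2022.

Dvir Karni and Eliad Tsfadia. Private component-by-component learning. *arXiv:2610.05102*, 2026.

Yi Li, Philip Long, and Aravind Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3), 2001.

Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

Kobbi Nissim, Eliad Tsfadia, and Chao Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. *arXiv:2504.19001*, 2025.

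Richard Pollack and Marie-Françoise Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 316, 1993.

Ryan Rogers, Aaron Roth, Adam Smith, and Om Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016.

Matus Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

Aaron Wyner and Jacob Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 22(1), 1976.

Chao Yan. Private prediction via shrinkage. *arXiv:2602.05219*, 2026.
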